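\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{geometry}

\def\T{ \mathrm{\scriptscriptstyle T} }
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE Huber Regression on Markov-dependent Data with Balanced Designs: A Fractional Discount of the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-0.5in}

\begin{abstract}
Time-series regressions often pair covariates that are scheduled in time, such as trends, seasonal terms and treatments, with stationary heavy-tailed errors. The Markov-dependent model of Fan, Guo and Jiang covers such data. Their analysis of Adaptive Huber Regression (AHR) divides the sample size $n$ by $K=(1+\gamma)/(1-\gamma)$, where $1-\gamma$ is the spectral gap of the hidden chain. We ask what the dependence costs when the covariates are centered over time. For errors with $1+\delta$ conditional moments, $0<\delta<1$, the minimax rate is of root-$n$ type, and for the worst designs $n$ is divided by the fractional power $K^{(1-\delta)/(1+\delta)}$. AHR attains this rate with a robustification parameter that grows with $K$ and does not involve $n$. Under a Pareto-type tail bound, we then determine up to constants the minimax error of every linear contrast, for every bounded, centered, deterministic design with a restricted eigenvalue condition. It is governed by the sorted periodogram of the design, and is attained by an estimator whose robustification parameter varies with the frequency.
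\end{abstract}

\section{Introduction}

In many regression problems with temporally ordered data, the covariates follow a calendar or a protocol. Examples are trends and seasonal terms in economics, stimulus sequences in functional magnetic resonance imaging, and treatment schedules in switchback experiments \citep{bojinov2023}. The errors, in contrast, are produced by an environment that evolves on its own. They are commonly skewed, heavy-tailed and dependent.

A standard remedy for heavy tails is the loss of \citet{huber1964}. \citet*{sun2020} let its robustification parameter $\tau$ grow with the sample size $n$, and called the method Adaptive Huber Regression (AHR). With $d$ covariates, $s$ non-zero coefficients and independent errors having $1+\delta<2$ moments, they obtain the $\ell_2$-error $\sqrt{s}(\log d/n)^{\delta/(1+\delta)}$. The exponent is the optimal one for estimating a mean \citep{devroye2016}.

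\citet*{fan2022} carried this result over to data driven by a hidden Markov chain with spectral gap $1-\gamma$. Both their error bound and their choice of $\tau$ replace $n$ by $n/K$, where
$$K=\frac{1+\gamma}{1-\gamma},$$
and they conjecture that this discount is sharp. Related problems have two kinds of answers. When the chain can repeat an error many times, the full discount is needed; see \citet{sarkar2026} for heavy tails. When the errors are conditionally centered and light-tailed, the leading term carries no discount \citep{nagaraj2020,ziemann2022}.

The model of \citet{fan2022} has a feature that their analysis does not use. The covariates are \emph{time-varying} functions of the chain, whereas the conditional law of the errors is \emph{time-invariant}. Suppose the covariate functions sum to zero over time, in which case we call the design balanced. Then the Huber score is unbiased for every $\tau$, and the trade-off from which AHR was derived disappears. For independent, identically distributed errors this is well known, and it gives root-$n$ estimators of slopes \citep{carroll1988,wang2021,pensia2025}. Asymptotic theory under a fixed dependent error process is also classical \citep{koul1977,wu2007}. These results do not say how the best achievable accuracy depends on the strength of the dependence. We therefore ask: \emph{what does Markov dependence cost under a balanced design, and which designs pay that cost?} We are not aware of earlier work on this question.

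Our first result is that the cost lies strictly between the two answers above. For $0<\delta<1$, the worst-case $\ell_2$-error over balanced designs has the order
$$\sqrt{K^{(1-\delta)/(1+\delta)}\cdot\frac{s\log d}{n}}$$
when $\log(d/s)\asymp\log d$. AHR attains it with $\tau\asymp K^{1/(1+\delta)}$, and no estimator does better. The errors are martingale differences, so the dependence would be free if they had bounded conditional variances. It is the heavy tails that make it costly.

Our second result treats each deterministic design separately. We resolve the design into about $K$ frequency bands, sort the bands by energy, and give the $k$-th largest a weight of order $(k/K)^{(1-\delta)/(1+\delta)}$. The weighted energy acts as the Fisher information: it determines the minimax error of every linear contrast up to constants. One consequence is that a treatment alternating at every step pays as much for the dependence as a linear trend does, whereas a randomly ordered treatment pays nothing.

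This part builds on several earlier ideas. Regression weighted by frequency goes back to \citet{hannan1963}, and \citet{samarov1987} studied minimax linear estimators under an uncertain error spectrum. Both need finite variances. In a design-based model of switchback experiments, \citet{hu2026} shows that spectral peaks of a schedule expose it to periodic outcomes. We express the minimax error as a modulus of continuity, following \citet{donoho1994}, and we correct a pilot estimator in one step, following \citet{bickel1975} and \citet{zhang2014}.

Two new arguments are needed. For the upper bound, truncation splits an error into white noise, whose variance increases with $\tau$, and a function of the hidden chain, whose size decreases with $\tau$. The second part can resonate with a few frequencies of the design but not with many. We therefore use a large $\tau$ on the dominant frequencies and a small $\tau$ on the others, and show that the resulting scores are nearly orthogonal. For the lower bound, repeating errors is not allowed, because the errors must be independent and centered given the chain. We instead hide the signal in a family of Gaussian oscillators, and restore the conditional mean by rare jumps on many scales that reveal little about the oscillators.

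Section \ref{sec2} describes the model and the two estimators. Section \ref{sec3} states the assumptions and results. Section \ref{sec4} derives the theorems from three propositions, which are proved in Section \ref{sec5}. Section \ref{sec6} discusses what remains open.

\section{Model and Methodology}\label{sec2}

We work in the model of \citet{fan2022},
$$y_i=\bm x_i^\T\bm\beta^\star+\varepsilon_i,\qquad \bm x_i=\bm f_i(Z_i)\in\R^d,\qquad i=1,\dots,n.$$
Here $\{Z_i\}$ is an unobserved Markov chain on a standard Borel space. Given the chain, the errors are independent and $\varepsilon_i\sim g(\cdot|Z_i)$. The design is \emph{deterministic} if each $\bm f_i$ is a constant function. We write $\bm X$ for the matrix with rows $\bm x_i^\T$.

Fix $0<\delta<1$ and an integer $1\le s\le d$, and read $\log d$ as $\max\{\log d,1\}$. Put
$$p=1+\delta,\qquad a=\frac{1-\delta}{1+\delta},\qquad \lambda_0=\sqrt{\frac{K^a\log d}{n}},\qquad r=s\lambda_0.$$
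The coefficients lie in the capped-$\ell_1$ class used by \citet{zhang2014},
$$\mathcal B=\Big\{\bm\beta\in\R^d:\ \sum_j\min\{|\beta_j|/\lambda_0,1\}\le s\Big\}.$$
It contains all $s$-sparse vectors and the $\ell_1$-ball of radius $r$, and it equals $\R^d$ when $s=d$.

Let $\mathcal T_t(w)=\max\{-t,\min\{w,t\}\}$, so that the Huber loss is $h_\tau(w)=\int_0^w\mathcal T_\tau$. The AHR estimator is
\begin{equation}\label{ahr}
\widehat{\bm\beta}\in\arg\min_{\bm\beta}\ H_\tau(\bm\beta)+\lambda\|\bm\beta\|_1,\qquad H_\tau(\bm\beta)=\frac1n\sum_{i=1}^nh_\tau(y_i-\bm x_i^\T\bm\beta).
\end{equation}

\paragraph{The sorted periodogram.}
Let $L=2\lceil K\rceil\in[2K,4K]$, $\iota=\sqrt{-1}$, and $\omega_k=2\pi k/L$ for $k=1,\dots,L$. Let $m$ range over the non-negative integers for which the block $I_m=\{mL/2+1,\dots,mL/2+L\}$ lies in $\{1,\dots,n\}$. There are at most $n/K$ blocks, and each index lies in at most two. Define the window $\chi(i)=\sin(\pi i/L)1\{0\le i\le L\}$ and, for $\bm\xi\in\mathbb C^n$,
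\begin{gather*}
\chi_m(i)=\chi(i-mL/2),\qquad \varphi_{mk}(i)=L^{-1/2}\chi_m(i)e^{\iota\omega_ki},\\
c_{mk}(\bm\xi)=\bm\varphi_{mk}^*\bm\xi,\qquad e_k(\bm\xi)=\sum_m|c_{mk}(\bm\xi)|^2.
\end{gather*}
Up to normalization, $e_k$ is the periodogram of \citet{welch1967}. Writing $e_{(1)}\ge\dots\ge e_{(L)}$ for its sorted values, we define
\begin{equation}\label{J}
J(\bm\xi)=\sum_{k=1}^L\Big(\frac kL\Big)^ae_{(k)}(\bm\xi).
\end{equation}
Among all assignments of the weights $(k/L)^a$ to the frequencies, this one gives the smallest sum.

As in \citet{daubechies1986}, summing over $k$ shows that $\sum_{m,k}\bm\varphi_{mk}\bm\varphi_{mk}^*$ is diagonal with entries $\sum_m\chi_m(i)^2$. These entries lie in $[0,1]$, and all but at most $2L$ of them equal $1$. In particular,
\begin{equation}\label{frame}
\Big\|\sum_{m,k}\tilde c_{mk}\bm\varphi_{mk}\Big\|_2^2\le\sum_{m,k}|\tilde c_{mk}|^2\qquad\text{for all complex numbers }\tilde c_{mk}.
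\end{equation}

For $0\le\ell\le\ell^\star:=\lfloor\log_2L\rfloor$, let
\begin{equation}\label{scales}
q_\ell=2^\ell/L,\qquad \tau_\ell=q_\ell^{-1/p},\qquad\text{so that}\qquad \tau_\ell^{1-\delta}=q_\ell^{-a},\quad \tau_\ell^{-2\delta}=q_\ell^{1-a}.
\end{equation}
Given numbers $t_1,\dots,t_L$, rank them in decreasing order, breaking ties arbitrarily. Their \emph{dyadic groups} are the sets $G_\ell$ of indices with rank in $[2^\ell,2^{\ell+1})$.

\paragraph{Frequency-adaptive Huber regression.}
For a deterministic design and $\bm v\ne\bm0$, we estimate $\bm v^\T\bm\beta^\star$ in three steps.
\begin{enumerate}[label=(\arabic*)]
\item Let $\mathcal N$ be the convex hull of all permutations of the vector $((L/k)^a)_{k\le L}$. Find a maximizer $(\bar{\bm u},\bar{\bm\nu})$ over $\R^d\times\mathcal N$ of the concave function
\begin{equation}\label{program}
2\bm v^\T\bm u-\sum_k\frac{e_k(\bm X\bm u)}{\nu_k}-\frac{\|\bm u\|_1^2}{r^2}.
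\end{equation}
\item Put $\tilde c_{mk}=c_{mk}(\bm X\bar{\bm u})/\bar\nu_k$ and $t_k=\sum_m|\tilde c_{mk}|^2$, and let $G_\ell$ be the dyadic groups of $(t_k)$. Let
$$\widetilde{\bm w}_\ell=\re\sum_{k\in G_\ell}\sum_m\tilde c_{mk}\bm\varphi_{mk},\qquad \bar w_\ell=\frac1n\sum_i\widetilde w_{\ell i},\qquad w_{\ell i}=\widetilde w_{\ell i}-\bar w_\ell.$$
\item Let $\psi_\ell=\int_2^3\mathcal T_{t\tau_\ell}\,dt$, a smoothed Huber score, and let $\widehat\varepsilon_i=y_i-\bm x_i^\T\widehat{\bm\beta}$. Output
\begin{equation}\label{onestep}
\widehat\theta=\bm v^\T\widehat{\bm\beta}+\sum_{\ell=0}^{\ell^\star}\frac1{\widehat\mu_\ell}\sum_{i=1}^nw_{\ell i}\psi_\ell(\widehat\varepsilon_i),\qquad \widehat\mu_\ell=\max\Big\{\frac12,\frac1n\sum_{i=1}^n\psi_\ell'(\widehat\varepsilon_i)\Big\}.
\end{equation}
\end{enumerate}
The first two steps involve only the design. The frequency of rank $k$ is treated with a robustification parameter of order $(K/k)^{1/(1+\delta)}$.

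\section{Assumptions and Theorems}\label{sec3}

We use four assumptions. The scales of the covariates and of the errors are normalized to one.

\begin{assumption}[Spectral gap]\label{asm1}
The chain is stationary with invariant measure $\pi$. Its Markov operator has norm at most $\gamma<1$ on the mean-zero functions in $L_2(\pi)$.
\end{assumption}

\begin{assumption}[Bounded and balanced covariates]\label{asm2}
For every $z$, we have $\max_i\|\bm f_i(z)\|_\infty\le1$ and $\sum_{i=1}^n\bm f_i(z)=\bm0$.
\end{assumption}

Balance is the essential addition to the conditions of \citet{fan2022}. It holds for deterministic designs with centered columns, and for products of a centered schedule with a function of the chain. It excludes an intercept.

\begin{assumption}[Heavy-tailed errors]\label{asm3}
Almost surely, $\E[\varepsilon_i|Z_i]=0$ and $\P(|\varepsilon_i|>t\,|\,Z_i)\le t^{-p}$ for all $t>0$.
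\end{assumption}

Let $\mathcal E$ be the class of error sequences satisfying Assumptions \ref{asm1} and \ref{asm3}. Let $\mathcal E_0\subset\mathcal E$ be the subclass with $\E[|\varepsilon_i|^p|Z_i]\le1$, which is the moment condition of \citet{fan2022}.

\begin{assumption}[Restricted eigenvalue]\label{asm4}
For some $\kappa>0$, the matrix $\bm\Sigma_n=n^{-1}\sum_i\E[\bm x_i\bm x_i^\T]$ satisfies $\bm u^\T\bm\Sigma_n\bm u\ge\kappa\|\bm u\|_2^2$ whenever $\|\bm u\|_1\le8\sqrt s\|\bm u\|_2$.
\end{assumption}

Fix $\alpha\in(0,1/8)$. All constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $(\delta,\kappa,\alpha)$. In particular, $\gamma$ may approach $1$.

\begin{theorem}\label{thm1}
There are constants $c,C>0$ such that the following holds whenever $s\sqrt{K\log d/n}\le c$.
\begin{enumerate}[label=(\alph*)]
\item Let Assumptions \ref{asm1}--\ref{asm4} hold and $\bm\beta^\star\in\mathcal B$. Take $\tau=4K^{1/(1+\delta)}$ and $\lambda=C\lambda_0$ in \eqref{ahr}. With probability at least $1-\alpha/d$, the error $\bm\Delta=\widehat{\bm\beta}-\bm\beta^\star$ satisfies
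$$\|\bm\Delta\|_1\lesssim s\lambda_0,\qquad \|\bm\Delta\|_2^2+\bm\Delta^\T\bm\Sigma_n\bm\Delta\lesssim s\lambda_0^2=K^a\,\frac{s\log d}{n}.$$
\item Let $d\ge4s$, and take any deterministic design with $|x_{ij}|\le1$ and $|x_{i+1,j}-x_{ij}|\le1/K$ for all $i,j$. For every estimator $\widetilde{\bm\beta}$ there are an $s$-sparse $\bm\beta^\star$ and errors in $\mathcal E_0$ such that
$$\P\Big(\|\widetilde{\bm\beta}-\bm\beta^\star\|_2^2\ge cK^a\,\frac{s\log(d/s)}{n}\Big)\ge\frac14.$$
\end{enumerate}
\end{theorem}

Some designs meet the conditions of both parts. Let $T=\lceil2\pi K\rceil$. On each complete period of length $T$, let $\bm x_i$ be $\sin(2\pi i/T)$ times a fresh vector of independent random signs, and let $\bm x_i=\bm0$ after the last complete period. The diagonal entries of $\bm X^\T\bm X/n$ are at least $1/4$. By Hoeffding's inequality, some choice of signs makes all other entries $O(\sqrt{K\log d/n})$. Assumption \ref{asm4} then holds with $\kappa=1/8$ if $c$ is small.

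Thus $K^{-a}$ is the sharp discount of the sample size for balanced designs. The $\ell_2$-bound in (a) equals that of \citet{fan2022} multiplied by $(K\log d/n)^{a/2}K^{-(1-a)/2}$, so it is polynomially smaller in both $n$ and $K$. The tuning also moves in the opposite direction, since their $\tau$ decreases with $K$. If $\E[\varepsilon_i^2|Z_i]\le1$, the proof of (a) applies with $\delta=1$ and $a=0$. The phase transition at $\delta=1$ therefore appears in the exponent of $K$, while the exponent of $n$ stays at $1/2$.

For an individual deterministic design, define
$$\Omega(\bm v)=\max\{\bm v^\T\bm u:\ J(\bm X\bm u)\le1,\ \|\bm u\|_1\le r\}.$$

\begin{theorem}\label{thm2}
There are constants $c,C>0$ such that the following holds. Suppose
\begin{equation}\label{scaling}
s^3K^{1+a}\log^2d\le cn.
\end{equation}
Take any deterministic design satisfying Assumptions \ref{asm2} and \ref{asm4}, and any $\bm v\ne\bm0$.
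\begin{enumerate}[label=(\alph*)]
\item For all $\bm\beta^\star\in\mathcal B$ and all errors in $\mathcal E$, the estimator \eqref{onestep}, with $\widehat{\bm\beta}$ tuned as in Theorem \ref{thm1}, satisfies
$$\P\big(|\widehat\theta-\bm v^\T\bm\beta^\star|>C\,\Omega(\bm v)\big)\le2\alpha.$$
\item For every estimator $\widetilde\theta$ there are $\bm\beta^\star\in\mathcal B$ and errors in $\mathcal E$ such that
$$\P\big(|\widetilde\theta-\bm v^\T\bm\beta^\star|\ge c\,\Omega(\bm v)\big)\ge1/4.$$
The same holds with errors in $\mathcal E_0$ if $\Omega(\bm v)$ is divided by $\log^{1/p}(eK)$.
\end{enumerate}
\end{theorem}

We summarize (a) and (b) by saying that the minimax error over $\mathcal E$ has the order $\Omega(\bm v)$. For a single covariate it is explicit.

\begin{corollary}\label{cor}
Let $d=s=1$, and let $\bm x\in\R^n$ satisfy the conditions of Theorem \ref{thm2}. The minimax error for $\beta^\star\in\R$ over $\mathcal E$ has the order $J(\bm x)^{-1/2}$. Moreover:
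\begin{enumerate}[label=(\alph*)]
\item If $x_i=\re(A_ie^{\iota\omega i})$ for some $\omega\in\R$, with $|A_i|\le1$ and $\sum_i|A_{i+1}-A_i|\le2n/K$, this order is $\sqrt{K^a/n}$.
\item Let $T$ be an integer such that $2T$ divides $n$, and cut time into stretches of length $2T$. On each stretch, let an independent fair coin decide whether $x_i$ is $+1$ on the first half and $-1$ on the second, or the reverse. With probability at least $0.9$ over the coins, the order is $\sqrt{\min\{T,K\}^a/n}$.
\end{enumerate}
\end{corollary}

Part (a) covers linear trends, level shifts, sinusoids of any frequency, and the schedule $x_i=(-1)^i$. Part (b) with $T=1$ shows that randomizing the order within each pair of this last schedule removes the discount.

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{sec4}

The proofs rest on three propositions. We also use the following inequality of \citet*{fan2021}, which is Theorem 2.1 in its arXiv version.

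\begin{lemma}\label{hoeffding}
Under Assumption \ref{asm1}, let $F_i$ be functions with $|F_i|\le M_i$. Then $\sum_i\{F_i(Z_i)-\E F_i(Z_i)\}$ is sub-Gaussian with variance proxy $K\sum_iM_i^2$.
\end{lemma}

The lemma applies also to the chain $\{(Z_i,\varepsilon_i)\}$. Its Markov operator is a conditional expectation followed by the operator of $\{Z_i\}$, so it satisfies Assumption \ref{asm1} with the same $\gamma$.

The first proposition controls the gradient and the curvature of the Huber loss. Write $\mathcal R(\bm u)=H_\tau(\bm\beta^\star+\bm u)-H_\tau(\bm\beta^\star)-\nabla H_\tau(\bm\beta^\star)^\T\bm u$.

\begin{proposition}\label{prop1}
Let Assumptions \ref{asm1}--\ref{asm3} hold, $K\log d\le n$ and $\tau=4K^{1/p}$. For a constant $C_1$, with probability at least $1-\alpha/d$, we have $\|\nabla H_\tau(\bm\beta^\star)\|_\infty\le C_1\lambda_0$ and
$$\mathcal R(\bm u)\ge\tfrac14\bm u^\T\bm\Sigma_n\bm u-C_1\sqrt{K\log d/n}\,\|\bm u\|_1^2\qquad\text{whenever }\|\bm u\|_1\le2.$$
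\end{proposition}

The second concerns the scores $S_\ell=\sum_iw_{\ell i}\psi_\ell(\varepsilon_i)$. Its last part combines all robustification levels without a logarithmic loss.

\begin{proposition}\label{prop2}
Let the design be deterministic, and let Assumptions \ref{asm1}--\ref{asm3} hold. Then
\begin{enumerate}[label=(\roman*)]
\item $\|\bm v-\bm X^\T\sum_\ell\bm w_\ell\|_\infty\lesssim\Omega(\bm v)/r$;
\item $\sum_\ell\|\bm w_\ell\|_2\lesssim\Omega(\bm v)$;
\item $\E(\sum_\ell\rho_\ell S_\ell)^2\lesssim\Omega(\bm v)^2$ for all deterministic $\rho_\ell\in[0,2]$.
\end{enumerate}
\end{proposition}

The third supplies the errors for both lower bounds. For $\bm A\in\mathbb C^n$, put
$$\mathcal D(\bm A)=L|A_1|^2+\|\bm A\|_2^2+L^2\sum_{i=2}^n|A_i-A_{i-1}|^2.$$
We write $\KL(U\,\|\,U')$ for the Kullback--Leibler divergence between the laws of $U$ and $U'$.

\begin{proposition}\label{prop3}
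Let $0\le\ell_0\le\ell^\star$, and let $G_0,\dots,G_{\ell_0}$ be disjoint non-empty subsets of $\{1,\dots,L\}$ with $|G_\ell|\le2^\ell$. There is an error sequence $\bm\varepsilon^0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For a constant $c_0\in(0,1]$, we have $c_0\bm\varepsilon^0\in\mathcal E$ and $c_0(\ell_0+1)^{-1/p}\bm\varepsilon^0\in\mathcal E_0$.
\item Let $\bm\xi=\bm\xi^\circ+\sum_{\ell\le\ell_0}\bm\xi_\ell\in\R^n$, where $\xi_{\ell i}=\re\sum_{k\in G_\ell}A_{ki}e^{\iota\omega_ki}$ and $\|\bm\xi_\ell\|_\infty\le\tau_\ell^{-\delta}$. Then
$$\KL(\bm\varepsilon^0+\bm\xi\,\|\,\bm\varepsilon^0)\lesssim\|\bm\xi^\circ\|_2^2+\sum_{\ell\le\ell_0}q_\ell^a\Big(\|\bm\xi_\ell\|_2^2+\sum_{k\in G_\ell}\mathcal D(\bm A_k)\Big).$$
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm1}(a)]
Given Proposition \ref{prop1}, this is the usual localized argument for $\ell_1$-penalties \citep{sun2020,fan2022}. Work on the event of that proposition and take $\lambda=2C_1\lambda_0$. The set $S=\{j:|\beta_j^\star|>\lambda_0\}$ has $|S|\le s$ and $\|\bm\beta^\star_{S^c}\|_1\le s\lambda_0$.

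Let $\bm u=\min\{1,2/\|\bm\Delta\|_1\}\bm\Delta$. By convexity, the objective in \eqref{ahr} is no larger at $\bm\beta^\star+\bm u$ than at $\bm\beta^\star$. Hence
\begin{align*}
0\le\mathcal R(\bm u)&\le\tfrac\lambda2\|\bm u\|_1+\lambda\big(\|\bm u_S\|_1-\|\bm u_{S^c}\|_1+2\|\bm\beta^\star_{S^c}\|_1\big)\\
&\le\lambda\big(2\sqrt s\|\bm u\|_2+2s\lambda_0-\tfrac12\|\bm u\|_1\big).
\end{align*}
In particular, $\|\bm u\|_1\le4\sqrt s\|\bm u\|_2+4s\lambda_0$. If $\|\bm u\|_2>\sqrt s\lambda_0$, then Assumption \ref{asm4} applies to $\bm u$ and gives
$$(\kappa/4-64C_1c)\|\bm u\|_2^2\le\mathcal R(\bm u)\le4\lambda\sqrt s\|\bm u\|_2.$$
For small $c$, we conclude in either case that $\|\bm u\|_2\lesssim\sqrt s\lambda_0$, $\|\bm u\|_1\lesssim s\lambda_0$ and $\mathcal R(\bm u)\lesssim s\lambda_0^2$. Proposition \ref{prop1} then gives $\bm u^\T\bm\Sigma_n\bm u\lesssim s\lambda_0^2$. Since $s\lambda_0\le c$, a small $c$ forces $\|\bm u\|_1<2$, so $\bm u=\bm\Delta$.
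\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(b)]
Use Proposition \ref{prop3} with $\ell_0=0$ and $G_0=\{L\}$, for which $e^{\iota\omega_Li}=1$. Then $c_0\bm\varepsilon^0\in\mathcal E_0$, and
\begin{equation}\label{klslow}
\KL(\bm\varepsilon^0+\bm\xi\,\|\,\bm\varepsilon^0)\lesssim K^{-a}\mathcal D(\bm\xi)\qquad\text{whenever }\|\bm\xi\|_\infty\le L^{-(1-a)/2}.
\end{equation}

Take a largest family of $s$-subsets of $\{1,\dots,d\}$ whose pairwise symmetric differences have size at least $s/2$. Its size $M$ is at least $4$, because $d\ge4s$. Also $\log M\gtrsim s\log(d/s)$, by the Varshamov--Gilbert bound \citep[Lemma 4.10]{massart2007}.

Let $\epsilon=c_1\sqrt{K^a\log(d/s)/n}$ with $c_1\le1/2$. The quadratic form $\mathcal D$ is $O(n)$ on every column of $\bm X$. Averaging over random signs, we find on each subset a vector $\bm u$ with entries $\pm\epsilon$ such that $\mathcal D(\bm X\bm u)\lesssim ns\epsilon^2$. Moreover, for $c\le1$,
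$$\|\bm X\bm u\|_\infty\le s\epsilon\le c_1K^{-(1-a)/2}\le L^{-(1-a)/2}.$$

Take the errors $c_0\bm\varepsilon^0$. By \eqref{klslow}, the law of $\bm y$ under $\bm\beta^\star=c_0\bm u$ has divergence $O(c_1^2s\log(d/s))$ from its law under $\bm\beta^\star=\bm0$. This is at most $\frac14\log M$ for small $c_1$. By Fano's inequality, every test among the $M$ hypotheses has average error probability at least $1-\frac14-\log2/\log M\ge\frac14$. The hypotheses are at squared distance at least $c_0^2s\epsilon^2/2$ from each other, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(a)]
Write $\Omega=\Omega(\bm v)$. Condition \eqref{scaling} implies that of Theorem \ref{thm1}. So on an event $\mathcal A$ of probability at least $1-\alpha$,
$$\|\bm\Delta\|_1\lesssim r,\qquad\|\bm X\bm\Delta\|_2\lesssim\sqrt{ns}\,\lambda_0.$$

The derivative $\psi_\ell'$ takes values in $[0,1]$, is $1$-Lipschitz, and equals $1$ on $[-2,2]$. Thus $\mu_\ell:=\E\psi'_\ell(\varepsilon_1)\in[1/2,1]$, and
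$$|\widehat\mu_\ell-\mu_\ell|\le\Big|\frac1n\sum_i\psi_\ell'(\varepsilon_i)-\mu_\ell\Big|+\frac{\|\bm X\bm\Delta\|_2}{\sqrt n}.$$
By Lemma \ref{hoeffding} and \eqref{scaling},
\begin{equation}\label{muhat}
\big(\E[(\widehat\mu_\ell-\mu_\ell)^21_{\mathcal A}]\big)^{1/2}\lesssim\sqrt{K/n}+\sqrt s\lambda_0\lesssim K^{-a/2}.
\end{equation}

Since $\widehat\varepsilon_i=\varepsilon_i-\bm x_i^\T\bm\Delta$, Taylor's formula gives
$$\sum_iw_{\ell i}\psi_\ell(\widehat\varepsilon_i)=S_\ell-\widehat\mu_\ell\bm w_\ell^\T\bm X\bm\Delta+R_\ell,$$
where
$$|R_\ell|\le\big(|\widehat\mu_\ell-\mu_\ell|+\|\bm\Delta\|_1\big)\|\bm w_\ell\|_2\|\bm X\bm\Delta\|_2+\Big\|\sum_iw_{\ell i}\{\psi'_\ell(\varepsilon_i)-\mu_\ell\}\bm x_i\Big\|_\infty\|\bm\Delta\|_1.$$
By Lemma \ref{hoeffding}, the sup-norm has expectation $O(\sqrt{K\log d}\,\|\bm w_\ell\|_2)$. Together with \eqref{muhat}, this yields
\begin{align*}
\E[|R_\ell|1_{\mathcal A}]&\lesssim\|\bm w_\ell\|_2\big(s\lambda_0\sqrt{K\log d}+\sqrt n\,s^{3/2}\lambda_0^2\big)\\
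&\lesssim\|\bm w_\ell\|_2\sqrt{s^3K^{1+a}\log^2d/n}\lesssim\|\bm w_\ell\|_2.
\end{align*}

Now decompose
$$\widehat\theta-\bm v^\T\bm\beta^\star=\Big(\bm v-\bm X^\T\sum_\ell\bm w_\ell\Big)^\T\bm\Delta+\sum_\ell\frac{R_\ell}{\widehat\mu_\ell}+\sum_\ell\frac{S_\ell}{\mu_\ell}+\sum_\ell\Big(\frac1{\widehat\mu_\ell}-\frac1{\mu_\ell}\Big)S_\ell.$$
Restricted to $\mathcal A$, the first three terms have expected absolute value $O(\Omega)$, by parts (i), (ii) and (iii) of Proposition \ref{prop2} respectively. Part (iii) also gives $\E S_\ell^2\lesssim\Omega^2$ for each $\ell$. By \eqref{muhat} and the Cauchy--Schwarz inequality, the last term contributes $O((\ell^\star+1)K^{-a/2}\Omega)=O(\Omega)$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(b)]
Let $\bm u$ attain $\Omega(\bm v)$, and let $\bm\xi=c_1\bm X\bm u$ with $c_1\le1/2$. Then $J(\bm\xi)\le c_1^2$. By \eqref{scaling}, we also have $\sqrt L\|\bm\xi\|_\infty\le c_1\sqrt Lr\le c_1$.

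We apply Proposition \ref{prop3} with $\ell_0=\ell^\star$, with $G_\ell$ the dyadic groups of $(e_k(\bm\xi))$, and with
$$A_{ki}=L^{-1/2}\sum_mc_{mk}(\bm\xi)\chi_m(i),\qquad\xi_i^\circ=\Big(1-\sum_m\chi_m(i)^2\Big)\xi_i.$$
The identity preceding \eqref{frame} shows that $\bm\xi=\bm\xi^\circ+\sum_\ell\bm\xi_\ell$ and $\|\bm\xi^\circ\|_2^2\le2L\|\bm\xi\|_\infty^2\le2c_1^2$.

For each $m$, Parseval's identity gives $\sum_k|c_{mk}(\bm\xi)|^2\le L\|\bm\xi\|_\infty^2\le c_1^2$. Each $i$ lies in at most two blocks, so the Cauchy--Schwarz inequality gives
$$|\xi_{\ell i}|\le2c_1\sqrt{2^\ell/L}\le q_\ell^{1/2}\le\tau_\ell^{-\delta},$$
as the proposition requires.

By \eqref{frame}, $\|\bm\xi_\ell\|_2^2\le\sum_{k\in G_\ell}e_k(\bm\xi)$. Further, $|\chi_m(i)|\le1$ and $|\chi_m(i)-\chi_m(i-1)|\le\pi/L$, and both quantities vanish for $i\notin I_m$. Hence $\mathcal D(\bm A_k)\lesssim e_k(\bm\xi)$. Every index in $G_\ell$ has rank at least $Lq_\ell$, so
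$$\KL(\bm\varepsilon^0+\bm\xi\,\|\,\bm\varepsilon^0)\lesssim c_1^2+J(\bm\xi)\lesssim c_1^2.$$

For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. With errors $c_0\bm\varepsilon^0$, every test between $\bm\beta^\star=\bm0$ and $\bm\beta^\star=c_0c_1\bm u$ then errs with probability at least $1/4$ under one of them. Both vectors lie in $\mathcal B$, and their contrasts differ by $c_0c_1\Omega(\bm v)$. This proves the claim for $\mathcal E$. For $\mathcal E_0$, replace $c_0$ by $c_0(\ell^\star+1)^{-1/p}$.
\end{proof}

\section{Other Technical Proofs}\label{sec5}

Integrating the tail bound in Assumption \ref{asm3}, and using $\E[\varepsilon_i|Z_i]=0$, we have for $t>0$
\begin{equation}\label{moments}
|\E[\mathcal T_t(\varepsilon_i)|Z_i]|\le\frac{t^{-\delta}}\delta,\qquad\E[\mathcal T_t(\varepsilon_i)^2|Z_i]\le\frac{2t^{1-\delta}}{1-\delta}.
\end{equation}
By Jensen's inequality, $\psi_\ell$ obeys the same bounds with $t=\tau_\ell$, up to constants.

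\subsection{Proof of Proposition \ref{prop1}}

\begin{proof}
Let $b(Z_i)=\E[\mathcal T_\tau(\varepsilon_i)|Z_i]$. Then
$$-\nabla_jH_\tau(\bm\beta^\star)=\frac1n\sum_ix_{ij}\{\mathcal T_\tau(\varepsilon_i)-b(Z_i)\}+\frac1n\sum_if_{ij}(Z_i)b(Z_i).$$
Given the chain, the terms of the first sum are independent, centered and bounded by $2\tau$, with variances $O(\tau^{1-\delta})$. The terms of the second sum are $O(\tau^{-\delta})$, and their expectations add up to $\int b\sum_if_{ij}\,d\pi=0$ by Assumption \ref{asm2}.

Apply the classical Bernstein inequality to the first sum and Lemma \ref{hoeffding} to the second. A union bound gives, with probability at least $1-\alpha/(2d)$,
$$\|\nabla H_\tau(\bm\beta^\star)\|_\infty\lesssim\sqrt{\frac{\tau^{1-\delta}\log d}n}+\frac{\tau\log d}n+\tau^{-\delta}\sqrt{\frac{K\log d}n}.$$
For $\tau=4K^{1/p}$, the first and third terms are of order $\lambda_0$. The second is $4\lambda_0\sqrt{K\log d/n}\le4\lambda_0$.

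Next let $\widehat{\bm\Sigma}=n^{-1}\sum_i\bm x_i\bm x_i^\T1\{|\varepsilon_i|\le2\}$. The loss $h_\tau$ is convex, and it is quadratic on $[-4,4]$. Hence $\mathcal R(\bm u)\ge\frac12\bm u^\T\widehat{\bm\Sigma}\bm u$ for $\|\bm u\|_1\le2$. Assumption \ref{asm3} gives $\E\widehat{\bm\Sigma}\succeq\bm\Sigma_n/2$. By Lemma \ref{hoeffding}, all entries of $\widehat{\bm\Sigma}-\E\widehat{\bm\Sigma}$ are $O(\sqrt{K\log d/n})$ with probability at least $1-\alpha/(2d)$. This proves the curvature bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop2}}

Let $t_\ell^\star=\max_{k\in G_\ell}t_k=t_{(2^\ell)}$. The next lemma says that a stationary sequence can exploit only the largest energy in a group of frequencies, rather than their total energy. Its proof closes this subsection.

\begin{lemma}\label{blocks}
Let $\{(U_{\ell i})_{\ell\le\ell^\star}\}_i$ be a stationary sequence of square-integrable real vectors, and let
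$$Y_m=\sum_\ell\sum_{k\in G_\ell}\tilde c_{mk}\sum_i\varphi_{mk}(i)U_{\ell i}.$$
Then $\sum_m\E|Y_m|^2\lesssim L\sum_\ell t_\ell^\star\,\E U_{\ell1}^2$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop2}]
\emph{Step 1: optimality conditions.} The function \eqref{program} is coercive in $\bm u$ and $\mathcal N$ is compact, so its maximum $V$ is attained. We have $V>0$ because $\bm v\ne\bm0$.

The gradient of $\bm u\mapsto\sum_ke_k(\bm X\bm u)/\bar\nu_k$ at $\bar{\bm u}$ is $2\bm X^\T\sum_\ell\widetilde{\bm w}_\ell$. This equals $2\bm X^\T\sum_\ell\bm w_\ell$, since the columns of $\bm X$ are centered. Optimality in $\bm u$ gives
$$\bm v-\bm X^\T\sum_\ell\bm w_\ell\in r^{-2}\|\bar{\bm u}\|_1\,\partial\|\bar{\bm u}\|_1.$$
Taking the inner product with $\bar{\bm u}$, we obtain
\begin{equation}\label{kkt}
V=\bm v^\T\bar{\bm u}=\sum_k\bar\nu_kt_k+\frac{\|\bar{\bm u}\|_1^2}{r^2},\qquad\Big\|\bm v-\bm X^\T\sum_\ell\bm w_\ell\Big\|_\infty\le\frac{\sqrt V}r.
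\end{equation}

The $k$-th largest entry of any vector in $\mathcal N$ is at most $k^{-1}\sum_{j\le k}(L/j)^a\le(L/k)^a/(1-a)$. Hence
$$(1-a)J(\bm X\bar{\bm u})\le\sum_ke_k(\bm X\bar{\bm u})/\bar\nu_k\le V.$$
So $\sqrt{(1-a)/V}\,\bar{\bm u}$ is feasible in the definition of $\Omega(\bm v)$, and $V\le\Omega(\bm v)^2/(1-a)$. With \eqref{kkt}, this proves (i).

The partial derivative of \eqref{program} in $\nu_k$ at the maximizer is $t_k$. Optimality in $\bm\nu$ gives $\sum_k\nu_kt_k\le\sum_k\bar\nu_kt_k\le V$ for all $\bm\nu\in\mathcal N$. In particular, $\sum_k(L/k)^at_{(k)}\le V$. The terms of this sum decrease, so Cauchy condensation yields
\begin{equation}\label{Vl}
\sum_\ell V_\ell\le2V,\qquad\text{where}\quad V_\ell=2^\ell q_\ell^{-a}t_\ell^\star=Lq_\ell^{1-a}t_\ell^\star.
\end{equation}
Centering does not increase the Euclidean norm. By \eqref{frame}, $\|\bm w_\ell\|_2^2\le\sum_{k\in G_\ell}t_k\le q_\ell^aV_\ell$. Summing the geometric series $\sum_\ell q_\ell^{a/2}$ proves (ii).

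\emph{Step 2: the white part.} Write
$$\rho_\ell\{\psi_\ell(\varepsilon_i)-\E\psi_\ell(\varepsilon_1)\}=\zeta_{\ell i}+b_\ell(Z_i),\qquad\E[\zeta_{\ell i}|Z_i]=0.$$
By \eqref{moments} and \eqref{scales}, $\E\zeta_{\ell i}^2\lesssim q_\ell^{-a}$ and $\E b_\ell(Z_i)^2\lesssim q_\ell^{1-a}$, and each $b_\ell$ has mean zero. Since $\sum_iw_{\ell i}=0$,
\begin{equation}\label{three}
\sum_\ell\rho_\ell S_\ell=\sum_{i,\ell}w_{\ell i}\zeta_{\ell i}+\sum_{i,\ell}\widetilde w_{\ell i}b_\ell(Z_i)-\sum_i\bar b(Z_i),\qquad\bar b=\sum_\ell\bar w_\ell b_\ell.
\end{equation}
The vectors $(\zeta_{\ell i})_\ell$ are identically distributed and uncorrelated across $i$. By \eqref{frame} and \eqref{Vl}, the second moment of the first sum in \eqref{three} is
$$\E\Big\|\sum_\ell\zeta_{\ell1}\bm w_\ell\Big\|_2^2\le\E\Big\|\sum_\ell\zeta_{\ell1}\widetilde{\bm w}_\ell\Big\|_2^2\le\sum_\ell\E\zeta_{\ell1}^2\sum_{k\in G_\ell}t_k\lesssim V.$$

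\emph{Step 3: the dependent part.} The second sum in \eqref{three} is $\re\sum_mY_m$, with $U_{\ell i}=b_\ell(Z_i)$ in Lemma \ref{blocks}. That lemma and \eqref{Vl} give $\sum_m\E|Y_m|^2\lesssim V$.

By the Markov property and Assumption \ref{asm1}, a function of $\{Z_j\}_{j\le i}$ and a function of $\{Z_j\}_{j\ge i+h}$ have absolute correlation at most $\gamma^h$. Each $Y_m$ is a centered function of $\{Z_i\}_{i\in I_m}$, and $\gamma^{L/2}\le e^{-1}$. Hence the absolute correlation of $\re Y_m$ and $\re Y_{m'}$ is at most $e^{2-|m-m'|}$. The second sum therefore has second moment $O(V)$.

\emph{Step 4: the centering.} Apply Lemma \ref{blocks} to the sequence $U_{\ell i}=b_\ell(Z_1)$, which is constant in $i$ and hence stationary. Now $\re\sum_mY_m=n\bar b(Z_1)$. There are at most $n/K$ blocks, so the Cauchy--Schwarz inequality gives $n^2\E\bar b(Z_1)^2\lesssim(n/K)V$. The correlation bound of Step 3 then yields
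$$\E\Big(\sum_i\bar b(Z_i)\Big)^2\le nK\,\E\bar b(Z_1)^2\lesssim V.$$
This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{blocks}]
Let $\widehat\chi(\omega)=\sum_i\chi(i)e^{\iota\omega i}$. The second differences of $\chi$ have $\ell_1$-norm $O(1/L)$. Summing by parts twice gives $|\widehat\chi(\omega)|\lesssim\min\{L,1/(L\omega^2)\}$ for $|\omega|\le\pi$. Therefore
$$\Gamma_k(\omega):=\Big|\sum_i\varphi_{mk}(i)e^{\iota\omega i}\Big|=L^{-1/2}|\widehat\chi(\omega+\omega_k)|$$
does not depend on $m$, and $\sum_k\Gamma_k(\omega)\lesssim\sqrt L$ for every $\omega$.

By Herglotz's theorem, $\E[U_{\ell i}U_{\ell'j}]=\int e^{\iota\omega(i-j)}F_{\ell\ell'}(\omega)\,\mu(d\omega)$ for a finite measure $\mu$ and positive semi-definite matrices $F(\omega)$. Using $|F_{\ell\ell'}|^2\le F_{\ell\ell}F_{\ell'\ell'}$ and then the Cauchy--Schwarz inequality,
$$\E|Y_m|^2\le\int\Big(\sum_\ell\sum_{k\in G_\ell}|\tilde c_{mk}|\Gamma_k\sqrt{F_{\ell\ell}}\Big)^2d\mu\lesssim\sqrt L\int\sum_\ell F_{\ell\ell}\sum_{k\in G_\ell}|\tilde c_{mk}|^2\Gamma_k\,d\mu.$$
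Summing over $m$ turns $|\tilde c_{mk}|^2$ into $t_k$, and $\sum_{k\in G_\ell}t_k\Gamma_k\lesssim\sqrt L\,t_\ell^\star$. Finally, $\int F_{\ell\ell}\,d\mu=\E U_{\ell1}^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop3}}

The error will contain a Gaussian drift of size $\sigma_\ell:=\tau_\ell^{-\delta}$ at the frequencies in $G_\ell$. This drift is unbounded, whereas Assumption \ref{asm3} must hold in every state. We therefore cut the drift into layers, and cancel the conditional mean of each higher layer by smaller and more frequent jumps. Throughout, $\ell$ ranges over $\{0,\dots,\ell_0\}$ and $j$ over $\{0,\dots,\ell^\star\}$.

\begin{proof}[Proof of Proposition \ref{prop3}(i)]
Let $Z_i=(Z_{ik})_{k\in\bigcup G_\ell}$, where
$$Z_{ik}=\gamma e^{\iota\omega_k}Z_{i-1,k}+\sqrt{1-\gamma^2}\,W_{ik},$$
and all $Z_{1k}$ and $W_{ik}$ are independent standard Gaussian vectors in $\mathbb C=\R^2$. The chain is stationary. Its Markov operator is an Ornstein--Uhlenbeck operator composed with a rotation. The former multiplies Hermite polynomials of degree $h$ by $\gamma^h$, so Assumption \ref{asm1} holds.

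Let $B_\ell(z)=2^{-\ell/2}\sum_{k\in G_\ell}\re z_k$. Then $B_\ell(Z_i)$ is a centered Gaussian variable with variance at most $1$. Define the layers $\Lambda_h=\mathcal T_{h+1}-\mathcal T_h$ for $h\ge0$, and put
$$D_j(z)=\sum_{\ell\le j}\sigma_\ell\Lambda_{j-\ell}(B_\ell(z)),\qquad\bar\sigma_j=\sum_{\ell\le j}\sigma_\ell.$$
Since $|\Lambda_h|\le1$ and $\sigma_\ell$ grows geometrically, $|D_j|\le\bar\sigma_j\lesssim\tau_j^{-\delta}$.

Given the chain, draw independent jumps $O_i$ with
$$\P\big(O_i=\pm\tau_j/\epsilon_0\,\big|\,Z_i=z\big)=\epsilon_0\,\frac{2\bar\sigma_j\mp D_j(z)}{2\tau_j},$$
and $O_i=0$ otherwise. The probability of a non-zero jump is $2\epsilon_0\sum_j\bar\sigma_j/\tau_j\lesssim\epsilon_0\sum_jq_j$. It does not depend on $z$, and it is below $1$ for a small constant $\epsilon_0$. With further independent standard normal variables $\eta_i$, set
$$\varepsilon_i^0=\sum_jD_j(Z_i)+O_i+\eta_i.$$

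We have $\E[O_i|Z_i]=-\sum_jD_j(Z_i)$, so $\E[\varepsilon^0_i|Z_i]=0$. Moreover, $|\sum_jD_j|\lesssim1$, and
\begin{align*}
\P(|O_i|>t\,|\,Z_i)&\lesssim\sum_{j:\tau_j>\epsilon_0t}\tau_j^{-p}\lesssim t^{-p},\\
\E[|O_i|^p\,|\,Z_i]&\lesssim\sum_j\bar\sigma_j\tau_j^\delta=\sum_\ell\sum_{j\ge\ell}(\tau_j/\tau_\ell)^\delta\lesssim\ell_0+1.
\end{align*}
The same two bounds follow for $\varepsilon_i^0$, which proves (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop3}(ii)]
Define a deterministic shift of the hidden path by
$$\Xi_{ik}=2^{\ell/2}\sigma_\ell^{-1}A_{ki}e^{\iota\omega_ki},\qquad k\in G_\ell.$$
Then $B_\ell(\Xi_i)=\xi_{\ell i}/\sigma_\ell\in[-1,1]$. By data processing, it suffices to bound
$$\KL\big((Z+\Xi,\,O,\,\bm\varepsilon^0+\bm\xi)\,\big\|\,(Z,\,O,\,\bm\varepsilon^0)\big).$$
The chain rule splits this into three terms, one for each component.

\emph{The hidden path.} The Gaussian shift formula gives
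$$\KL(Z+\Xi\,\|\,Z)=\sum_\ell\frac{2^\ell}{2\sigma_\ell^2}\sum_{k\in G_\ell}\Big(|A_{k1}|^2+\sum_{i\ge2}\frac{|A_{ki}-\gamma A_{k,i-1}|^2}{1-\gamma^2}\Big).$$
We have $|A_{ki}-\gamma A_{k,i-1}|\le|A_{ki}-A_{k,i-1}|+(1-\gamma)|A_{k,i-1}|$ and $1-\gamma\asymp1-\gamma^2\asymp1/L$. So the bracket is $O(\mathcal D(\bm A_k)/L)$. By \eqref{scales}, $2^\ell/(L\sigma_\ell^2)=q_\ell^a$. This term is therefore $O(\sum_\ell q_\ell^a\sum_{k\in G_\ell}\mathcal D(\bm A_k))$.

For the other two terms, let $\varpi_h=\P(|\eta_1|\ge h-1)^{1/2}$, and note that $\sum_{h\ge0}2^{h/2}\varpi_h<\infty$. If $\Phi$ is $1$-Lipschitz and vanishes on $[-h,h]$, then
\begin{equation}\label{layer}
\sigma_\ell\big\|\Phi(B_\ell(Z_i+\Xi_i))-\Phi(B_\ell(Z_i))\big\|_{L_2}\le|\xi_{\ell i}|\,\varpi_h,
\end{equation}
because the difference vanishes unless $|B_\ell(Z_i)|\ge h-1$.

\emph{The jumps.} At the value $Z+\Xi$ of the first component, the two conditional laws of $O_i$ are those of the states $Z_i$ and $Z_i+\Xi_i$. They give the same mass to $0$, and mass at least $\epsilon_0\bar\sigma_j/(2\tau_j)$ to each of $\pm\tau_j/\epsilon_0$. Bounding the divergence by the $\chi^2$-divergence, we see that time $i$ contributes at most
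$$\epsilon_0\sum_j\frac{\E\{D_j(Z_i+\Xi_i)-D_j(Z_i)\}^2}{\bar\sigma_j\tau_j}.$$
For $\ell\le j$ we have $\bar\sigma_j\tau_j\ge\sigma_\ell\tau_j\ge q_\ell^{-a}2^{-(j-\ell)}$. Applying \eqref{layer} to $\Phi=\Lambda_{j-\ell}$ gives
$$\frac{\|D_j(Z_i+\Xi_i)-D_j(Z_i)\|_{L_2}}{\sqrt{\bar\sigma_j\tau_j}}\le\sum_{\ell\le j}q_\ell^{a/2}|\xi_{\ell i}|\cdot2^{(j-\ell)/2}\varpi_{j-\ell}.$$
By Young's convolution inequality, the contribution of time $i$ is $O(\sum_\ell q_\ell^a\xi_{\ell i}^2)$.

\emph{The observations.} Given the first two components, the coordinates of the third are independent normal variables with variance one under both laws. Their means differ by
$$M_i=\xi_i+\sum_jD_j(Z_i)-\sum_jD_j(Z_i+\Xi_i),$$
so time $i$ contributes $\E M_i^2/2$. The layers telescope to $\sum_jD_j=\sum_\ell\sigma_\ell\mathcal T_{\ell^\star-\ell+1}(B_\ell)$. With $\Phi_\ell(w)=w-\mathcal T_{\ell^\star-\ell+1}(w)$, it follows that
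$$M_i=\xi_i^\circ+\sum_\ell\sigma_\ell\big\{\Phi_\ell(B_\ell(Z_i+\Xi_i))-\Phi_\ell(B_\ell(Z_i))\big\}.$$
By \eqref{layer}, $\|M_i\|_{L_2}\le|\xi^\circ_i|+\sum_\ell|\xi_{\ell i}|\varpi_{\ell^\star-\ell+1}$. Since $q_\ell^{-a}\le2^{\ell^\star-\ell+1}$, the Cauchy--Schwarz inequality gives
$$\E M_i^2\lesssim(\xi_i^\circ)^2+\sum_\ell q_\ell^a\xi_{\ell i}^2.$$
Summing over $i$ and adding the three terms proves (ii).
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
We have $n\ge\sum_ke_k(\bm x)\ge\|\bm x\|_2^2-2L\ge\kappa n/2$. Hence $J(\bm x)\gtrsim nK^{-a}=r^{-2}$, and
$$\Omega(1)=\min\{J(\bm x)^{-1/2},r\}\asymp J(\bm x)^{-1/2}.$$

\emph{An upper bound on $J$.} Suppose that $x_i=\re(A_ie^{\iota\omega i})$ with $|A_i|\le1$ and $\sum_i|A_{i+1}-A_i|\le2n/T$, where $1\le T\le K$. We claim that $J(\bm x)\lesssim nT^{-a}$.

Rounding $\omega$ to the nearest $\omega_{k_0}$ modulo $2\pi$, and absorbing the difference into $\bm A$, increases the total variation of $\bm A$ by at most $\pi n/L\lesssim n/T$. We then have $e_k(\bm x)\le e_{k-k_0}(\bm A)+e_{k+k_0}(\overline{\bm A})$, with indices modulo $L$.

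View $\chi_m(i)A_i$, $i\in I_m$, as a function on the cycle of length $L$. It is bounded by $1$, and the cyclic total variations of these functions add up to $O(n/T)$. Compare each function with its shift by $h$ steps. Parseval's identity gives
$$\sum_k|1-e^{\iota\omega_kh}|^2e_k(\bm A)\lesssim hn/T.$$
For $1\le k'\le|k|\le L/2$, the average of $|1-e^{\iota\omega_kh}|^2$ over $1\le h\le\lceil L/k'\rceil$ is at least $1$. Hence
$$\sum_{k'\le|k|\le L/2}e_k(\bm A)\lesssim nL/(k'T),$$
and the same holds for $\overline{\bm A}$. So outside at most $4k'$ frequencies, $\bm x$ has energy $O(nL/(k'T))$. It follows that $\sum_{k\ge2^\ell}e_{(k)}(\bm x)\lesssim n\min\{1,1/(q_\ell T)\}$. Since $0<a<1$,
$$J(\bm x)\lesssim n\sum_\ell q_\ell^a\min\{1,1/(q_\ell T)\}\lesssim nT^{-a}.$$
The claim with $T=K$ proves (a), and also (b) for $T\ge K$.

\emph{A lower bound for random schedules.} It remains to show that $J(\bm x)\gtrsim nT^{-a}$ in (b) when $T<K$. Each $c_{mk}(\bm x)$ is a linear combination of independent signs. The Cauchy--Schwarz inequality on each stretch gives $\E|c_{mk}|^2\le2T$, so $\E e_k\le2nT/K$. Also $\E|c_{mk}|^4\le3(\E|c_{mk}|^2)^2$, so Minkowski's inequality gives $\E e_k^2\le3(\E e_k)^2$. Therefore $\E\sum_ke_k^2\le6n^2T/K$.

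With probability at least $0.9$, we have $\sum_ke_k^2\le60n^2T/K$. On this event, the $k'$ largest energies add up to at most $n\sqrt{60k'T/K}$. The total energy is at least $n-2L\ge n/2$. Hence the ranks above $K/(960T)$ carry energy at least $n/4$, and $J(\bm x)\gtrsim nT^{-a}$.
\end{proof}

\section{Discussion}\label{sec6}

Under a balanced design, the robustification parameter no longer trades bias against robustness. Truncation turns a conditionally centered error into one with a small conditional mean, and this mean inherits the memory of the hidden chain. The relevant trade-off is between the variance $\tau^{1-\delta}$ of the white part and the long-run variance $K\tau^{-2\delta}$ of the dependent part. Equating the two gives $\tau\asymp K^{1/(1+\delta)}$ and the discount $K^{-(1-\delta)/(1+\delta)}$. Theorem \ref{thm1} shows that this loss is not specific to the Huber loss, and Theorem \ref{thm2} shows how much of it a given design avoids.

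Several questions remain open. Theorem \ref{thm1} is sharp under both the moment condition and the tail condition, but under the moment condition Theorem \ref{thm2} leaves a factor $\log^{1/p}(eK)$ between its two bounds. We do not know whether the sample size requirement \eqref{scaling} can be weakened. The estimators use $\delta$, the scale of the errors and an upper bound on $\gamma$, and \eqref{onestep} also uses $s$; we have not studied adaptation to these quantities. Finally, the chain behind Theorem \ref{thm1}(b) is reversible, whereas the chain behind Theorem \ref{thm2}(b) rotates in order to reach arbitrary frequencies. The minimax error of a general design under reversible chains may therefore be smaller.

\end{document}
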